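# Loss Correlations in a Critically Loaded Packet Buffer: Exact Exponents beyond the Diffusion Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotic correlator of data losses in a critically loaded buffer of size $L$ that discards any packet which does not fit. Packet lengths and inter-arrival gaps are independent, integer-valued and aperiodic, and the gaps have finite variance. For packet lengths of finite variance, we prove that the $n^{-1/2}$ law predicted by the continuum theory holds at each individual lag $1\ll n\ll L^2$. For lengths with tail $cy^{-\alpha}+O(y^{-\alpha-1})$, $1<\alpha<2$, we obtain the law that replaces it for $1\ll n\ll L^\alpha$, including its amplitude. The exponents are fixed by the root of an equation in Gamma functions, and there are two transitions. Below $\alpha\approx1.567$, lost packets cease to form clusters at these lags. Below $\alpha\approx1.693$, the normalized correlator of the lost volume does not decay at all in this range.

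## I. Introduction

A router stores packets in a finite buffer and drops those for which it has no room. Transport protocols read such losses as a sign of congestion, so their arrangement in time matters as well as their average rate. The arrangement is least trivial at the critical load, where the offered traffic equals the capacity of the outgoing link.

Yurkevich *et al.* [1] solved a nearest-neighbour model of such a buffer and found that loss correlations decay as the inverse square root of the lag. Stepanenko, Constantinou, Yurkevich and Lerner [2] then allowed general packet lengths and renewal arrivals. They replaced the queue by a Fokker–Planck equation and recovered the same law; see also Ref. [3]. That derivation is not a limit theorem for the packet process. It also requires a finite variance and observation windows containing many packets.

Here we work directly with the packet process of Ref. [2], with lengths counted in bits and time counted in arrivals. We assume that the gaps have finite variance and that the increments are aperiodic. If the packet lengths also have finite variance, we prove the power-law correlator of Ref. [2] for two *single* packets, throughout the near-critical window.

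Our main result concerns the exactly critical load and lengths with tail $cy^{-\alpha}+O(y^{-\alpha-1})$, $1<\alpha<2$. Let $\theta\in(-1,\alpha-1)$ be the nontrivial root of

$$\Gamma(1-\alpha)\,\Gamma(1+\theta)=\Gamma(1+\theta-\alpha).$$

For $1\ll n\ll L^\alpha$ the correlator decays as $n^{-\gamma}$, where

$$\gamma_{\rm packets}=1-\frac{|\theta|}{\alpha},\qquad \gamma_{\rm bits}=\max\Big\{0,\ 1-\frac{2-\theta}{\alpha}\Big\}.$$

Logarithmic factors appear for packets at $\theta=0$ and for bits at $\theta=2-\alpha$. Theorem 1 gives the asymptotic form of the normalized correlator in all these cases. The exponent $1/2$ corresponds to $\alpha=2$, $\theta=1$.

Rigorous work on finite buffers has mostly addressed other quantities. The long-time variance of the overflow is known for Brownian and Markov-modulated Brownian input [4]. Mean loss rates are known for reflected Lévy processes, including centred ones [5], where only the excess part of a jump is lost. For rejection of whole packets, Zwart [6] obtained asymptotics of the loss probability below the critical load.

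The continuum counterpart of our heavy-tailed queue is a censored [7], or resurrected, stable process. The function $\psi$ below is its known Lamperti exponent. Kim, Song and Vondraček [8] and Caballero, Chaumont and Rivero [9] determined when such processes reach the boundary, and our threshold $\alpha\approx1.567$ is the one given by their criterion. Self-similar limits of Markov chains were studied in Ref. [10], and the moment formula in Lemma 3 is of the type found by Bertoin and Yor [11]. Power-law Lyapunov functions are a standard tool [12]. What we add is the stationary loss statistics of the finite discrete buffer at individual lags.

## II. The Model

The buffer holds $L$ bits. Packet $n$ has length $p_n\in\{1,2,\dots\}$ and finds $\ell_n$ bits in the queue. It is discarded if $\ell_n+p_n>L$. The link can send $\eta_n\in\{0,1,\dots\}$ bits before the next arrival. The sequences $(p_n)$ and $(\eta_n)$ are i.i.d. and independent of each other.

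Put $K=L+1$ and $Y_n=K-\ell_n\in\{1,\dots,K\}$. Packet $n$ is lost exactly when $p_n\ge Y_n$, and

$$Y_{n+1}=\min\{K,\ Y_n-p_n\mathbf 1_{\{p_n<Y_n\}}+\eta_n\}.\tag{1}$$

Let $X_n=\eta_n-p_n$ and $S_n=X_0+\dots+X_{n-1}$. We assume that $\mathbb E\eta^2<\infty$ and that $X$ is aperiodic, meaning that it is not confined to one residue class modulo any integer greater than one. Except in Theorem 2, the load is critical: $\mathbb Ep=\mathbb E\eta$. The packet lengths satisfy one of two conditions.

* **(F)** $\mathbb Ep^2<\infty$. We then set $\alpha=2$, $\sigma^2=\operatorname{Var}X$ and $c=\sigma^2/2$.
* **(H)** $\Pr(p>y)=cy^{-\alpha}+O(y^{-\alpha-1})$, with $c>0$ and $1<\alpha<2$. In particular, $\Pr(p=k)\le Ck^{-\alpha-1}$.

Constants $C$ never depend on $K$, $n$ or the state. The typical displacement in $n$ steps is

$$b=b_n=(cn)^{1/\alpha}.$$

We write $P_K$ for the transition operator of (1), $P=P_\infty$ for that of the half-line chain, and $D=P-1$. The symbol $\mathbb E_y$ refers to the half-line chain started at $y$. Since $\Pr(X\ge1)>0$, the state $K$ is accessible from every state. Hence the finite chain has a unique stationary law $\pi$.

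The loss at step $n$ is $\Lambda_n=p_n^s\mathbf 1_{\{p_n\ge Y_n\}}$, where $s=0$ counts packets and $s=1$ counts bits. Its conditional mean is $g_s(Y_n)$, with

$$g_s(y)=\mathbb E[p^s;\,p\ge y].$$

We have $g_0\le g_1=Dy$ and $g_1(y)\le Cy^{1-\alpha}$. Under (H), $g_s(y)=c_sy^{s-\alpha}(1+O(1/y))$ with $c_s=c\alpha/(\alpha-s)$.

### Comparison with the free walk

A loss only raises $Y$ relative to the free walk, and a loss at step $i$ implies $Y_{i+1}\le p_i+\eta_i$. Decomposing at the last loss, or at the last visit to $K$, gives for every $K\le\infty$

$$\max_{j\le n}|Y_j-Y_0|\le\Delta_n:=2\max_{i\le n}|S_i|+\max_{i<n}(p_i+\eta_i),\qquad \mathbb E\Delta_n\le Cn^{1/\alpha}.\tag{2}$$

The bound on $\mathbb E\Delta_n$ follows from truncation at $n^{1/\alpha}$ and Doob's inequality. For $K=\infty$ we also have

$$W_n\le Y_n\le W_n+Y_0+\max_{i<n}(p_i+\eta_i),\tag{3}$$

where $W_n=\max_{i\le n}(S_n-S_i)$ has the law of $\max_{i\le n}S_i$.

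We use two classical facts [13]. The rescaled walk converges to a Brownian motion or a centred $\alpha$-stable process, whose supremum over $[0,t]$ is almost surely positive for $t>0$. Also, by Gnedenko's local theorem, $b\Pr(S_n=k)-q(k/b)\to0$ uniformly in $k$, where $q$ is the limiting density.

### The boundary exponent

Under (H), the role of the diffusion operator is taken by

$$\mathcal Af(y)=\int_0^\infty G(u)\,\alpha u^{-\alpha-1}du,\qquad G(u)=[f(y-u)-f(y)]\mathbf 1_{\{u<y\}}+uf'(y).$$

For $\operatorname{Re}\beta>-1$, the Beta integral gives $\mathcal Ay^\beta=\psi(\beta)y^{\beta-\alpha}$, where

$$\psi(\beta)=1-\frac{\Gamma(1-\alpha)\Gamma(1+\beta)}{\Gamma(1+\beta-\alpha)}.\tag{4}$$

Put $\varphi(\beta)=\psi(\beta)/\beta$ and $f_\beta(y)=(y^\beta-1)/\beta$, both extended by continuity to $\beta=0$. Then $\mathcal Af_\beta=\varphi(\beta)y^{\beta-\alpha}$. Substituting $u=y(1-e^{-t})$ and integrating by parts, we get

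$$\varphi(\beta)=\varphi(0)+\int_0^\infty(1-e^{-\beta t})\big[(1-e^{-t})^{-\alpha}-1\big]dt.\tag{5}$$

Thus $\varphi$ is strictly concave on $(-1,\infty)$, with $\varphi'>0$ and $\varphi(-1+)=-\infty$. Since $\psi(\alpha-1)=1$, the function $\varphi$ has a unique real zero $\theta$ in this range, and $-1<\theta<\alpha-1$.

Two values of $\alpha$ are special. First, $\varphi(0)=\Psi(1-\alpha)-\Psi(1)$, with $\Psi=\Gamma'/\Gamma$, decreases from $+\infty$ to $-\infty$ on $1<\alpha<2$. Let $\alpha_1\approx1.567$ be its zero. Then $\theta$ has the sign of $\alpha-\alpha_1$.

Second, $\theta<2-\alpha$ whenever $\alpha\le3/2$. For $z=2-\alpha\in(0,1/2)$, the function

$$1-\psi(z)=\frac{2(1-2z)}{1-z}\,\frac{\Gamma(1+z)^2}{\Gamma(1+2z)}$$

decreases from $2$ to $0$. Hence there is a unique $\alpha_2\approx1.693$ such that $\theta-(2-\alpha)$ has the sign of $\alpha-\alpha_2$.

Under (F) we set $\psi(\beta)=\beta(\beta-1)$, $\varphi(\beta)=\beta-1$ and $\theta=1$.

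To compare $D$ with $\mathcal A$, let

$$\varepsilon=\tfrac12\min(2-\alpha,1+\theta),\qquad \|f\|_\beta=\sup_{y>0}\big(y^{1-\beta}|f'(y)|+y^{2-\beta}|f''(y)|\big).$$

**Lemma 1.** *Under (H), for $\theta-\varepsilon<\beta\le2$ and integers $y\ge1$,*

$$|Df(y)-c\mathcal Af(y)|\le C_\beta\|f\|_\beta\,y^{\beta-\alpha-\varepsilon}.$$

*Proof.* Take $\|f\|_\beta=1$. At $y=1$ both terms are bounded, so let $y\ge2$. Put $V=y-p\mathbf 1_{\{p<y\}}$ and $T_y=y^{\max(\beta,0)}\log(2y)$. Since $\mathbb Ep=\mathbb E\eta$,

$$Df(y)=\mathbb E[f(V+\eta)-f(V)-\eta f'(V)]+\mathbb E\eta\;\mathbb E[f'(V)-f'(y)]+\mathbb EG(p).\tag{6}$$

The first term is $O(\mathbb EV^{\beta-2})$. Outside the event $y/2<p<y$ we have $V\ge y/2$ and $y-V\le p$, so the first two terms contribute $O(y^{\beta-2})$. On that event they contribute at most

$$Cy^{-\alpha-1}\sum_{z\le y}(z^{\beta-1}+y^{\beta-1})\le Cy^{-\alpha-1}T_y.$$

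Let $\tilde G$ equal $G$ outside $[y-1,y]$, and interpolate linearly on that interval. This replacement leaves $\mathbb EG(p)$ unchanged. Because $\beta>-1$, it changes the integral $\mathcal Af(y)$ by $O(y^{-\alpha-1}T_y)$. After integration by parts, the remaining discrepancy is

$$\int_0^\infty\tilde G'(u)\,[\Pr(p>u)-cu^{-\alpha}]\,du,$$

and the bracket is $O(u^{-\alpha}/(1+u))$. For $u\le y/2$ we have $|\tilde G'|\le Cuy^{\beta-2}$. The variation of $\tilde G$ on $[y/2,y]$ is $O(T_y)$. For $u>y$ we have $|\tilde G'|\le y^{\beta-1}$.

The total error is therefore $O(y^{\beta-2}+y^{-\alpha-1}T_y)$. This suffices because $\varepsilon<\min(2-\alpha,1+\beta)$. ∎

**Lemma 2.** *Assume (H). Let $-1<\beta\le1$, $\beta\ne\theta$, and $\kappa=\max(\beta,\theta)$. There is a function $U$ such that, for all integers $y\ge1$,*

$$DU(y)\ge y^{\beta-\alpha},\qquad 0\le U(y+1)-U(y)\le C[f_\kappa(y+1)-f_\kappa(y)].$$

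*Proof.* If $\beta>\theta$, take $f=f_\beta$. If $\beta<\theta$, we may increase $\beta$ into $(\theta-\varepsilon,\theta)$, and we take $f=f_\theta-f_\beta$. In both cases $f$ is nondecreasing on $[1,\infty)$. By Lemma 1, $Df\ge c'y^{\beta-\alpha}$ for $y\ge y_0$, with some $c'>0$ and some integer $y_0$. The function $u(y)=f(y\vee y_0)$ satisfies the same inequality for $y\ge y_0$, and $Du\ge0$ for $y<y_0$.

Let $w(y)=e^{\lambda(y\wedge y_0)}$, where $e^\lambda\Pr(X\ge1)\ge2$. For $y<y_0$ we have $Dw\ge1$. For $y\ge y_0$,

$$Dw(y)\ge-C\Pr(y-y_0<p<y)\ge-Cy^{-\alpha-1}.$$

Take for $U$ a large multiple of $u+\zeta w$, with $\zeta>0$ small. ∎

The amplitudes in our result involve the following limit laws.

**Lemma 3.** *Let $K=\infty$ and $n\to\infty$. Under (H), if $Y_0/b\to x\in[0,\infty)$, then $\mathbb E(Y_n/b)^\alpha$ is bounded and $Y_n/b$ converges in law to the variable $Z_x\ge0$ determined by*

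$$\mathbb EZ_x^{k\alpha}=\sum_{j=0}^k\frac{x^{(k-j)\alpha}}{j!}\prod_{i=k-j+1}^k\psi(i\alpha),\qquad k=1,2,\dots\tag{7}$$

*Under (F), $\mathbb E_yY_n\sim b\,\mathbb EZ_0$ for fixed $y$, where $Z_0$ is the modulus of a centred Gaussian variable of variance $2$.*

*Proof.* The last statement follows from (3), since $\mathbb EW_n\sim\sigma\sqrt{2n/\pi}$ and $\mathbb E\max_{i<n}(p_i+\eta_i)=o(\sqrt n)$.

Under (H), Lemma 1 shows that $Dy^\alpha$ is bounded, which gives the moment bound. Now replace $\eta$ by $\eta\wedge\lceil b\rceil$, and mark the modified chain by a hat. The two chains agree up to time $n$ with probability $1-O(b^{\alpha-2})$.

Use (6) with $f=y^\beta$, $\beta=k\alpha$. The truncation adds a drift term $O(b^{-1}y^{\beta-1})$. For $k\ge2$, the first term of (6) is $O(y^{\beta-2}+b^{\beta-2})$. The estimates of the other two terms did not use $\beta\le2$, and they give an error $O(y^{\beta-2})$. Hence $u_k(j)=\mathbb E(\hat Y_j/b)^{k\alpha}$ satisfies

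$$n[u_k(j+1)-u_k(j)]=\psi(k\alpha)u_{k-1}(j)+O(b^{\alpha-2})[1+u_k(j)]+\mathbf 1_{\{k=1\}}O(\mathbb E\hat Y_j^{-\varepsilon}).$$

By (3), the average of the last term over $j<n$ tends to zero. Gronwall's inequality bounds $u_k(j)$ for $j\le n$. Induction on $k$ then shows that $u_k(\lfloor nt\rfloor)$ converges uniformly on $[0,1]$ to the solution of

$$\bar u_k(t)=x^{k\alpha}+\psi(k\alpha)\int_0^t\bar u_{k-1},\qquad \bar u_0=1.$$

At $t=1$ this is (7). Since $\psi(i\alpha)\le Ci^2$, these moments are at most $k!\,(x^\alpha+C)^k$. They therefore determine the law, and the method of moments applies. ∎

### From time averages to a single lag

Test functions control only sums over time. The next two lemmas remove the summation.

**Lemma 4.** *If $n\to\infty$ and $0\le i=o(n)$, then $\sup_y\|P^{n+i}(y,\cdot)-P^n(y,\cdot)\|_{1}\to0$.*

*Proof.* Fix $\zeta>0$. By (3), there is $a>0$ such that $\Pr_y(Y_{\lfloor n/2\rfloor}\le ab)\le\zeta$ for all $y$ and all large $n$. By (2), there is $\lambda\in(0,1/2)$ such that $\Pr(\Delta_{2N}\ge ab)\le\zeta$ for $N=\lfloor\lambda n\rfloor$.

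On the event $\Delta_{2N}<ab$, a chain started above $ab$ follows the free walk for $2N$ steps. So for $i\le N$, the $\ell^1$ distance between the laws at times $\lfloor n/2\rfloor+N$ and $\lfloor n/2\rfloor+N+i$ is at most

$$6\zeta+\sum_k|\Pr(S_{N+i}=k)-\Pr(S_N=k)|.$$

The sum tends to zero by Gnedenko's theorem and Scheffé's lemma. Further steps of the chain cannot increase the distance. ∎

By a *weight* we mean one of the following decreasing functions on $[1,\infty)$. Under (F), it is $\omega(x)=1/x$. Under (H), it is either $\omega(x)=x^{\kappa-\alpha}$ with $-1<\kappa\le1$, or $\omega(x)=x^{-\alpha}\log(ex)$. We write $\omega_n=\omega(n^{1/\alpha})$.

**Lemma 5.** *Let $\omega$ be a weight. Suppose that $0\le g\le C\omega$ and*

$$\sup_y\sum_{j=n}^{2n-1}P^jg(y)\le Cn\omega_n,\qquad n\ge1.\tag{8}$$

*(a) If $0\le i=o(n)$, then $\|P^{n+i}g-P^ng\|_\infty=o(\omega_n)$.*

*(b) There is $\delta>0$ such that, for $y\le K\le\infty$ and $0\le n\le\delta K^\alpha$,*

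$$P_K^ng(y)\le C\omega(y\vee n^{1/\alpha}).$$

*For finite $K$ we also have $|P_K^ng(y)-P^ng(y)|\le C\omega(K)$ in the same range.*

*Proof.* (a) Let $M_n=\|P^ng\|_\infty$. By Lemma 4, for each $\zeta>0$ there is $\delta'\in(0,1)$ such that

$$\|P^{n+i}g-P^ng\|_\infty\le\zeta M_{\lfloor n/2\rfloor}\tag{9}$$

for large $n$ and $0\le i\le\delta'n$. Averaging over $i$ and using (8), we get

$$M_n\le C\omega_n/\delta'+\zeta M_{\lfloor n/2\rfloor}.$$

The ratio $\omega_{\lfloor n/2\rfloor}/\omega_n$ is bounded. With one sufficiently small $\zeta$, induction therefore gives $M_n\le C\omega_n$. Now (9), with arbitrary $\zeta$, proves (a).

(b) Fix a finite $K$. Let $\Xi$ be the maximum of $P_K^ng(y)/\omega(y\vee n^{1/\alpha})$ over the stated finite range. We show that $\Xi\le C+\Xi/2$. The case $n=0$ is immediate. Let $a\le1/4$ be a small constant.

Suppose first that $1\le n^{1/\alpha}\le ay$. Let $T$ be the first time the chain falls below $y/2$. The strong Markov property gives

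$$P_K^ng(y)\le C\omega(y)+\Xi\;\mathbb E\big[\omega\big(Y_T\vee(n-T)^{1/\alpha}\big);\,T\le n\big].\tag{10}$$

By (2), $\Pr(T\le n)\le Ca$. Thus the event $Y_T\ge y/4$ contributes at most $Ca\,\omega(y)$ to the expectation.

If $Y_T<y/4$, the chain has just accepted a packet longer than $y/4$. Under (F) this contributes at most $Cy^{-2}\sqrt n\le Ca\,\omega(y)$. Under (H), given the past, each value $k<y/4$ of the state just after an acceptance has probability at most $Cy^{-\alpha-1}$. Choose $\chi<\alpha+1$ such that $\omega(x)\le C(y/x)^\chi\omega(y)$ for $x\le y$. The contribution is then at most

$$Cy^{-\alpha-1}\sum_{j=0}^{n-1}\sum_{k=1}^{y}\omega(k\vee j^{1/\alpha})\le C\omega(y)\int_0^{a^\alpha}\!\!\int_0^1(x\vee t^{1/\alpha})^{-\chi}dx\,dt.$$

The integral is finite and tends to zero with $a$. Fix $a$ so that the expectation in (10) is at most $\omega(y)/2$.

Suppose next that $n^{1/\alpha}>ay$. The finite and half-line chains agree until the latter reaches $[K,\infty)$, at which time the former is at $K$. Hence

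$$P_K^ng(y)\le M_n+\Xi\,\omega(K).$$

Here $y\vee n^{1/\alpha}\le n^{1/\alpha}/a\le\delta^{1/\alpha}K/a$. For small $\delta$, the right side is therefore at most $(C+\Xi/2)\,\omega(y\vee n^{1/\alpha})$.

Thus $\Xi\le2C$ uniformly in $K$. Letting $K\to\infty$ at fixed $y$ and $n$ gives the bound for $P$. Finally, the same coupling bounds $|P_K^ng(y)-P^ng(y)|$ by

$$\max_{j\le n}\Big[P_K^jg(K)+\sup_{z\ge K}P^jg(z)\Big]\le C\omega(K).\qquad∎$$

**Lemma 6.** *The hypotheses of Lemma 5 hold in the following cases.*

1. *Under (F) or (H): $g=g_0$ or $g_1$, with $\omega(x)=x^{1-\alpha}$.*
2. *Under (H): $g=y^{\beta-\alpha}$ and $\omega(x)=x^{\kappa-\alpha}$, with $\beta,\kappa$ as in Lemma 2 and $\kappa\ge1-\alpha$.*
3. *Under (H) with $\theta=0$: $g=g_0$ and $\omega(x)=x^{-\alpha}\log(ex)$.*

*Proof.* Only (8) needs proof. Case 1 follows from $g_0\le g_1=Dy$ and (2). Under (H), it yields through Lemma 5

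$$\sup_y\mathbb E_y(Y_n/b)^{1-\alpha}\le C.\tag{11}$$

In case 2, the sum in (8) is at most $\mathbb E_y[U(Y_{2n})-U(Y_n)]$. The function $f_\kappa$ is concave and increasing, so (2) and Jensen's inequality bound this by

$$C\,\mathbb E_y[f_\kappa(Y_n+Cb)-f_\kappa(Y_n)]\le Cb^\kappa\,\mathbb E_y[1+(Y_n/b)^{1-\alpha}]\le Cb^\kappa.$$

Here we used $t^{\kappa-1}\le1+t^{-\alpha}$ and (11).

In case 3, let $f=\frac12\log^2(ey)$. Differentiating $\mathcal Ay^\beta$ twice at $\beta=0$, where $\varphi(0)=0$, gives $\mathcal Af=\varphi'(0)y^{-\alpha}$. A smooth partition of $f'$ writes $f$ as a sum of two functions, with finite norms $\|\cdot\|_{\varepsilon/2}$ and $\|\cdot\|_{-\varepsilon/2}$ respectively. Lemma 1 then gives $Df=\varphi'(0)g_0+O(y^{-\alpha-\varepsilon/2})$. Applying case 2 to the remainder, we obtain, uniformly in $y$ and $n\le n'\le2n$,

$$\varphi'(0)\sum_{j=n}^{n'-1}P^jg_0(y)=\mathbb E_y[f(Y_{n'})-f(Y_n)]+O(1).\tag{12}$$

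On $[1,\infty)$ the function $f$ is concave and increasing, and $bf'(bt)\le C\log(en)(1+t^{-\alpha})$. As in case 2, the right side of (12) is at most $C\log(en)$. ∎

## III. Statistics of Losses

We now take the finite buffer in its stationary state. Let

$$J=(Y_0-p_0\mathbf 1_{\{p_0<Y_0\}}+\eta_0-K)^+\le\eta_0$$

be the link capacity left idle in one step, and put $\iota=\mathbb EJ$. Stationarity gives

$$\pi(Df)=\mathbb E[f(K+J)-f(K)]=\iota f'(K)+O\Big(\mathbb EJ^2\sup_{y\ge K}|f''(y)|\Big).\tag{13}$$

The first equality needs no smoothness. Put $B=\varphi(\alpha)/\varphi'(\theta)$.

**Lemma 7.** *Let $K\to\infty$.*

*(a) We have $\iota\sim c\varphi(\alpha)K^{1-\alpha}$, $\max_z\pi(z)\le CK^{1-\alpha}$, and $\pi(Df_\theta)\sim c\varphi(\alpha)K^{\theta-\alpha}$.*

*(b) Under (H), $\pi(y^{\beta-\alpha})=O(K^{\theta-\alpha})$ for $\beta<\theta$, and*

$$\pi(y^{\beta-\alpha})\sim\frac{\varphi(\alpha)}{\varphi(\beta)}K^{\beta-\alpha}\qquad(\theta<\beta\le1).$$

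*(c) Under (H), $\pi([u,2u])\le C(u/K)^{\alpha-\theta}$ for $1\le u\le K$. If $u\to\infty$ and $u/K\to0$, then for every continuous $h$ with compact support in $(0,\infty)$,*

$$(K/u)^{\alpha-\theta}\sum_y\pi(y)h(y/u)\to B\int_0^\infty h(x)x^{\alpha-\theta-1}dx.$$

*Proof.* (a) For $f=(y-z)^+$ we have $Df(y)\ge\mathbb Ef(y+X)-f(y)\ge0$, and $Df(z)\ge\mathbb EX^+$. So (13) gives $\pi(z)\,\mathbb EX^+\le\iota$.

The function $Dy^\alpha$ is bounded and tends to $c\psi(\alpha)$ as $y\to\infty$. Under (H) this is Lemma 1. Under (F) it follows from

$$Dy^2=2yg_1(y)+\mathbb E\xi_y^2,\qquad \xi_y=\eta-p\mathbf 1_{\{p<y\}},$$

because $yg_1(y)\to0$.

By (13) and the convexity of $y^\alpha$, we get $\iota\le CK^{1-\alpha}$. Hence $\pi$ gives vanishing mass to bounded sets, and $\mathbb EJ^2\le\mathbb E[\eta_0^2;J>0]\to0$. Using (13) again yields $\alpha K^{\alpha-1}\iota\to c\psi(\alpha)$. The last assertion is (13) for $f=f_\theta$.

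(b) Lemma 2 and (13) give $\pi(y^{\beta-\alpha})\le C\iota K^{\kappa-1}\le CK^{\kappa-\alpha}$ for $-1<\beta\le1$, $\beta\neq\theta$. Smaller $\beta$ follow by monotonicity. For $\beta>\theta$, apply (13) and Lemma 1 to $f_\beta$. The bound just proved makes the error $o(K^{\beta-\alpha})$.

(c) It suffices to treat smooth $h$. We construct a solution of $\mathcal Af=h$.

The transform $\hat h(\beta)=\int h(x)x^{\alpha-\beta-1}dx$ is entire and decays rapidly in vertical strips. By (5), $\operatorname{Re}\varphi(\theta+it)>0$ for $t\ne0$. By (4) and Stirling's formula, $|\varphi(\beta)|\to\infty$ as $|\operatorname{Im}\beta|\to\infty$, uniformly in strips. So for some $\varepsilon'\in(0,\varepsilon)$, the simple zero $\theta$ is the only zero of $\varphi$ with $|\operatorname{Re}\beta-\theta|\le\varepsilon'$. Set

$$f(x)=\frac1{2\pi i}\int_{\operatorname{Re}\beta=\theta+\varepsilon'}\frac{\hat h(\beta)}{\varphi(\beta)}f_\beta(x)\,d\beta.$$

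Then $\|f\|_{\theta+\varepsilon'}<\infty$, and $\mathcal Af=h$ by Mellin inversion. Moving the contour to $\operatorname{Re}\beta=\theta-\varepsilon'$ gives, for $x\ge1$,

$$f'(x)=\frac{\hat h(\theta)}{\varphi'(\theta)}x^{\theta-1}+O(x^{\theta-1-\varepsilon'}),\qquad f''(x)=O(x^{\theta-2}).$$

Apply (13) and Lemma 1, with $\beta=\theta+\varepsilon'$, to $f(y/u)$. Since $\theta+\varepsilon'-\varepsilon<\theta$, part (b) bounds the error, and

$$cu^{-\alpha}\sum_y\pi(y)h(y/u)=\frac{\iota}{u}f'(K/u)+O(u^{-\theta}K^{\theta-2})+O(u^{-\theta-\varepsilon'}K^{\theta-\alpha}).$$

This proves the limit. Choosing $h\ge\mathbf 1_{[1,2]}$ proves the uniform bound. ∎

Summing (c) over dyadic intervals gives, whenever $1\le u\le u'\le K$ and $u'/u\to\infty$,

$$\sum_{u\le y\le u'}\pi(y)y^{\theta-\alpha}\sim BK^{\theta-\alpha}\log(u'/u).\tag{14}$$

### The correlator at the critical point

Define the mean loss and the normalized two-point function by

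$$m_s=\mathbb E\Lambda_0,\qquad R_s(n)=\mathbb E[\Lambda_0\Lambda_n]/m_s^2.$$

The correlator of the loss fluctuations is $m_s^2[R_s(n)-1]$.

**Theorem 1.** *Consider the critically loaded model of Sec. II under (F) or (H). Let $n,K\to\infty$ in any manner such that $n/K^\alpha\to0$, and put $b=(cn)^{1/\alpha}$.*

*(i) Under (F) with $s\in\{0,1\}$, and under (H) with $s=0$ and $\alpha>\alpha_1$, there is $a_s>0$ such that*

$$m_s\sim a_sK^{\theta-\alpha},\qquad R_s(n)\sim\frac{\mathbb EZ_0^\theta}{\psi(\alpha)}\Big(\frac Kb\Big)^{\alpha-\theta}.$$

*Under (F) this reads $R_s(n)\sim K\sqrt{2/(\pi\sigma^2n)}$.*

*(ii) Under (H) with $s=0$ and $\alpha=\alpha_1$,*

$$m_0\sim cBK^{-\alpha}\log K,\qquad R_0(n)\sim\frac1{\psi(\alpha)}\Big(\frac Kb\Big)^{\alpha}\Big(\frac{\log b}{\log K}\Big)^2.$$

*(iii) Under (H), if $s=0$ and $\alpha<\alpha_1$, or if $s=1$ and $\alpha>\alpha_2$, then*

$$m_s\sim c_s\frac{\varphi(\alpha)}{\varphi(s)}K^{s-\alpha},\qquad R_s(n)\sim\frac{\varphi(s)^2I_s}{\varphi(\alpha)\varphi'(\theta)}\Big(\frac Kb\Big)^{\alpha+\theta-2s},$$

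*where $I_s=\int_0^\infty x^{s-\theta-1}\,\mathbb EZ_x^{s-\alpha}\,dx\in(0,\infty)$.*

*(iv) Under (H) with $s=1$ and $\alpha\le\alpha_2$, the mean is as in (iii), and*

$$R_1(n)\sim\frac{\varphi(1)^2}{\varphi(\alpha)\varphi'(\theta)}\log\frac Kb\quad(\alpha=\alpha_2),\qquad R_1(n)\to\frac{\varphi(1)^2}{\varphi(\alpha)\varphi(2-\alpha)}>1\quad(\alpha<\alpha_2).$$

*All amplitudes in the formulas for $R_s$ depend only on $\alpha$ and $s$.*

*Proof.* A lost packet leaves the queue unchanged, so

$$\mathbb E[\Lambda_0\Lambda_n]=\sum_y\pi(y)g_s(y)Q_n(y),\qquad Q_n(y)=\mathbb E\,(P_K^{n-1}g_s)\big((y+\eta)\wedge K\big).\tag{15}$$

By Lemma 6, we may apply Lemma 5 to $g_s$. The weight is $x^{\theta-\alpha}$ in (i), $x^{-\alpha}\log(ex)$ in (ii), and $x^{s-\alpha}$ in (iii) and (iv). Since $\omega(K)=o(\omega_n)$, we have uniformly in $y\le K$

$$Q_n(y)\le C\omega(y\vee n^{1/\alpha}),\qquad Q_n(y)=\mathbb E\,(P^{n-1}g_s)(y+\eta)+o(\omega_n).\tag{16}$$

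The four cases differ in which states dominate (15).

*(i) States of order one.* Since $X$ is centred and aperiodic, every large $y$ leads to $y\pm1$ along a path without losses. Every state also leads to arbitrarily large states. The half-line chain therefore has a unique closed irreducible class $\mathcal C$. It contains all large states, and it supports $\pi$ for large $K$.

This class is recurrent by the Lyapunov criterion [12], which requires a function tending to infinity with $Df\le0$ outside a finite set. Under (H), take $f_\beta$ with $\max(0,\theta-\varepsilon)<\beta<\theta$. Under (F), take $\sqrt y$, since for large $y$

$$D\sqrt y\le\tfrac12y^{-1/2}g_1(y)-\tfrac1{24}y^{-3/2}\,\mathbb E[\xi_y^2;|\xi_y|\le y]<0.$$

Put $r=Df_\theta$ and $\nu_K=K^{\alpha-\theta}\pi/(c\varphi(\alpha))$. By Lemma 7, $\nu_K$ is bounded at each state and $\nu_K(r)\to1$. Moreover, $(|r|+g_s)\nu_K$ is summable uniformly in $K$. Under (F), this holds because $\nu_K\le C$ and $g_s\le r=g_1\in\ell^1$. Under (H), we have $|r|+g_0\le Cy^{\max(0,\theta-\varepsilon)-\alpha}$, and we apply Lemma 7(b) with $\max(0,\theta-\varepsilon)<\beta<\theta$.

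Any pointwise subsequential limit $\mu$ of $\nu_K$ thus has $\mu(r)=1$, and $\mu P\le\mu$ by Fatou's lemma. For an irreducible recurrent chain, such a measure is invariant and unique up to a factor [14]. Consequently $\nu_K\to\mu$, and $g_s\nu_K\to g_s\mu$ in $\ell^1$. We have $\mu(g_s)>0$: under (H) because $g_0>0$, and under (F) because $\mu(g_1)=1$. This proves the formula for $m_s$, with $a_s=c\varphi(\alpha)\mu(g_s)$.

The ratio ergodic theorem [14] states that, for $y\in\mathcal C$ and $g,r\in\ell^1(\mu)$ with $\mu(r)\ne0$,

$$\frac{\sum_{j<n}P^jg(y)}{\sum_{j<n}P^jr(y)}\to\frac{\mu(g)}{\mu(r)}.$$

Here the denominator equals $\mathbb E_yf_\theta(Y_n)-f_\theta(y)$. Lemma 3 therefore gives

$$\sum_{j<n}P^jg_s(y)\sim\mu(g_s)\,b^\theta\,\mathbb EZ_0^\theta/\theta.$$

Take the difference of this relation at $\lfloor tn\rfloor$ and at $n$, let $n\to\infty$, and then let $t\downarrow1$. By Lemma 5(a),

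$$P^ng_s(y)\sim\mu(g_s)\,\frac{b^\theta\,\mathbb EZ_0^\theta}{\alpha n}.\tag{17}$$

If $y\in\mathcal C$ and $g_s(y)>0$, then $y+\eta\in\mathcal C$ almost surely. By (16) and the $\ell^1$ convergence above, the sum (15) is asymptotic to $m_s$ times the right side of (17). Dividing by $m_s^2$ proves (i).

*(ii) States between $1$ and $b$.* Here $\theta=0$, and the mean follows from (14) and Lemma 7(b). Let $y=o(b)$ and $n'=\lfloor tn\rfloor$, with $1<t\le2$. In (12), write

$$f(Y)=f(b)+\log(eb)\log(Y/b)+\tfrac12\log^2(Y/b).$$

By Lemma 3, $Y_n/b$ and $Y_{n'}/b$ converge in law to $Z_0$ and $t^{1/\alpha}Z_0$. Their moments of orders $\alpha$ and $1-\alpha$ are bounded, the latter by (11). So the right side of (12) equals $[\alpha^{-1}\log t+o(1)]\log b$.

Letting $t\downarrow1$ and using Lemma 5(a) and (16), we find

$$Q_n(y)\sim\frac{\log b}{\alpha\varphi'(0)\,n}\qquad\text{uniformly for }y\le b/\log b.$$

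By (14), these states have total weight $\sum\pi(y)g_0(y)\sim cBK^{-\alpha}\log b$. By (16) and Lemma 7(c), all other states contribute $O(K^{-\alpha}\omega_n\log\log b)$ to (15), which is negligible. Dividing by $m_0^2$ proves (ii).

*(iii) States of order $b$.* Here $s>\theta$ and $2s-\theta<\alpha$. The mean follows from Lemma 7(b).

Choose $\beta$ with $\max(\theta,1-\alpha)<\beta<s$. Lemmas 5 and 6 bound $\mathbb E_y(Y_n/b)^{\beta-\alpha}$, so $(Y_n/b)^{s-\alpha}$ is uniformly integrable. Lemma 3 and (16) now give

$$b^{\alpha-s}Q_n(y)\to c_s\,\mathbb EZ_x^{s-\alpha}\qquad\text{whenever }y/b\to x>0.$$

Since this holds along every such sequence, the limit is continuous in $x$ and the convergence is locally uniform.

By (16) and Lemma 7(c), the states in $[2^kb,2^{k+1}b]$ contribute to (15) at most

$$C(b/K)^{\alpha-\theta}b^{2s-2\alpha}\min\{2^{k(s-\theta)},\,2^{k(2s-\theta-\alpha)}\}.\tag{18}$$

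This is summable over $k\in\mathbb Z$. Applying Lemma 7(c) on compact sets, we conclude that $I_s$ is finite and

$$\mathbb E[\Lambda_0\Lambda_n]\sim Bc_s^2I_s\,(b/K)^{\alpha-\theta}b^{2s-2\alpha}.$$

This proves (iii).

*(iv) States far above $b$.* The mean again follows from Lemma 7(b). Suppose $y\le K$ and $y/b\to\infty$. By (2), the finite chain started at $(y+\eta)\wedge K$ satisfies $Y_{n-1}/y\to1$ in probability. Lemmas 5(b) and 6, with $\max(\theta,0)<\beta<1$, show that $(Y_{n-1}/y)^{1-\alpha}$ is uniformly integrable. Hence $Q_n(y)\sim c_1y^{1-\alpha}$.

For fixed $M$, the states $y\le Mb$ contribute $O(K^{2-2\alpha}(b/K)^{2-\alpha-\theta})$ both to (15) and to $\pi(y^{2-2\alpha})$. By Lemma 7(b) and (14), it follows that

$$\sum_{y>Mb}\pi(y)y^{2-2\alpha}\sim K^{2-2\alpha}\times\begin{cases}\varphi(\alpha)/\varphi(2-\alpha),&\alpha<\alpha_2,\\ B\log(K/b),&\alpha=\alpha_2.\end{cases}$$

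The states $y\le Mb$ are negligible in both cases. Letting $M\to\infty$ shows that (15) is asymptotic to $c_1^2$ times this expression. The constant limit in (iv) exceeds one because $\varphi$ is positive and strictly concave on $[2-\alpha,\alpha]$. ∎

### The near-critical window for finite variance

The correlator of Ref. [2] also allows a small mismatch between arrivals and service. The same estimates establish it in that setting.

**Theorem 2.** *Let the laws of $p$ and $\eta$ depend on $K$. Suppose that they converge, together with their second moments, to critical laws satisfying the assumptions of Sec. II and (F). Suppose also that $d=\mathbb Ep-\mathbb E\eta$ satisfies $Kd\to v\sigma^2$, with $v\in\mathbb R$. Put $\rho=2v/(1-e^{-2v})$, with $\rho=1$ at $v=0$. If $n\to\infty$ and $n/K^2\to0$, then*

$$m_1\sim\frac{\rho\sigma^2}{2K},\qquad R_1(n)\sim\frac K\rho\sqrt{\frac2{\pi\sigma^2n}}.\tag{19}$$

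*Proof.* The variables $p^2$ and $\eta^2$ are uniformly integrable, and now $Dy=g_1-d$.

We begin with the mean. The function $Dy^2$ is bounded on $y\le K$, so (13) gives $\iota\le C/K$ and $\mathbb EJ^2\to0$. The test function $(y-z)^+$ gives $\pi(z)\mathbb EX^+\le\iota+|d|\le C/K$. Since $\sum_{y>M}g_1(y)\le\mathbb E[p^2;p>M]$, the measures $K\pi g_1$ are bounded and tight.

Choose $\Phi$ with bounded second and third derivatives such that $\Phi'(x)=(e^{2v(x-1)}-1)/(2v)$ on $[0,1]$, read as $x-1$ if $v=0$. On this interval $\Phi''-2v\Phi'=1$. Also $\Phi'(1)=0$ and $\Phi'(0)=-1/\rho$. For $f(y)=K^2\Phi(y/K)$, Taylor's formula gives, uniformly in $y\le K$,

$$Df(y)=K[g_1(y)-d]\,\Phi'(y/K)+\tfrac12\mathbb E\xi_y^2\,\Phi''(y/K)+o(1).$$

Here $\mathbb E\xi_y^2\to\sigma^2$ as $y,K\to\infty$. So (13) becomes $-Km_1/\rho+\sigma^2/2=o(1)$, which is the first assertion.

We next check that Lemmas 4 and 5 hold uniformly in $K$ at the times needed. The bound (2) holds for $n\le K^2$. Hence (8) holds for $g_1$ in that range, with $\omega(x)=1/x$. Along any sequence with $n\to\infty$ and $n=o(K^2)$, we have $nd=o(\sqrt n)$, and the invariance principle holds by Lindeberg's condition.

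The local limit theorem holds along these sequences too. Indeed, a fixed finite aperiodic set of values of $X$ keeps probabilities bounded below. So $|\mathbb Ee^{itX}|\le e^{-c't^2}$ on $[-\pi,\pi]$ for some $c'>0$ and all large $K$, and dominated convergence applies to the Fourier inversion formula.

Thus the proof of Lemma 4 applies whenever $n=o(K^2)$. The induction in Lemma 5(a) then applies for $n\le\delta K^2$, with $\delta$ small. The proof of Lemma 5(b) applies in this time range to every capacity $K'\ge K$, with the input laws held fixed, and hence also to $K'=\infty$. Therefore (16) remains valid.

Finally, (3) gives for fixed $y$

$$\sum_{j<n}P^jg_1(y)=\mathbb E_yY_n-y+nd\sim\sigma\sqrt{2n/\pi}.$$

As in (17), this implies $Q_n(y)\sim\sigma/\sqrt{2\pi n}$. The bound in (16) and the tightness of $K\pi g_1$ turn (15) into $\mathbb E[\Lambda_0\Lambda_n]\sim m_1\sigma/\sqrt{2\pi n}$. ∎

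Equation (19) holds along every admissible sequence, so it can be summed over two windows of $o(n)$ arrivals separated by $n$ arrivals. This gives the power-law correlator of Ref. [2], with time counted in arrivals. The quantities called $p(1)$ and $\sigma^2$ there are our $\rho$ and $\sigma^2/K^2$.

## IV. Discussion and Conclusion

For finite variance, the inverse-square-root law holds for the packet process itself and needs no averaging over windows. For power-law packet lengths, lost packets and lost bits obey different laws. For example, at $\alpha=1.8$ one has $\theta\approx0.56$, and the two correlators decay with exponents close to $0.69$ and $0.20$. At $\alpha=1.5$ one has $\theta\approx-0.16$. The packet exponent is then close to $0.89$, while the bit correlator stays on a plateau.

The transition at $\alpha_1$ is directly visible to a protocol that reacts to successive losses. Given a loss, the expected number of further losses among the next $n$ packets, $1\ll n\ll K^\alpha$, is $m_0\sum_{j=1}^nR_0(j)$. For $\alpha>\alpha_1$, Theorem 1(i) and (16) show that it is of order $n^{\theta/\alpha}$, so losses come in large clusters. For $\alpha<\alpha_1$, summing (18) over the lags bounds it by $C(b/K)^{|\theta|}$, which tends to zero. A typical loss is then isolated on these time scales.

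The same transition appears in the loss probability. Below $\alpha_1$ it is asymptotic to a constant multiple of $\Pr(p>L)$. Above $\alpha_1$ it is larger by a factor of order $L^\theta$.

Our heavy-tailed results concern a single buffer at exactly critical load, and they use the remainder estimate in (H). We have not treated the crossover at $n\sim L^\alpha$, or the way these correlations pass from one buffer to the next.

## References

[1] I. V. Yurkevich, I. V. Lerner, A. S. Stepanenko and C. C. Constantinou, Phys. Rev. E **74**, 046120 (2006).

[2] A. S. Stepanenko, C. C. Constantinou, I. V. Yurkevich and I. V. Lerner, *Temporal correlations of local network losses*, arXiv:0801.4709.

[3] I. V. Lerner, I. V. Yurkevich, A. S. Stepanenko and C. C. Constantinou, *Loss fluctuations and temporal correlations in network queues*, arXiv:0803.3314.

[4] R. J. Williams, J. Appl. Probab. **29**, 996 (1992); J. Ivanovs, *Markov-modulated Brownian motion with two reflecting barriers*, arXiv:1003.4107.

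[5] S. Asmussen and M. Pihlsgård, Math. Oper. Res. **32**, 308 (2007); L. N. Andersen and S. Asmussen, Stoch. Models **27**, 202 (2011).

[6] B. Zwart, Math. Methods Oper. Res. **81**, 299 (2015).

[7] K. Bogdan, K. Burdzy and Z.-Q. Chen, Probab. Theory Relat. Fields **127**, 89 (2003).

[8] P. Kim, R. Song and Z. Vondraček, *Positive self-similar Markov processes obtained by resurrection*, arXiv:2206.06189.

[9] M. E. Caballero, L. Chaumont and V. Rivero, *Lévy processes resurrected in the positive half-line*, arXiv:2404.19399.

[10] J. Bertoin and I. Kortchemski, Ann. Appl. Probab. **26**, 2556 (2016).

[11] J. Bertoin and M. Yor, Ann. Fac. Sci. Toulouse Math. **11**, 33 (2002).

[12] M. Menshikov, S. Popov and A. Wade, *Non-homogeneous Random Walks* (Cambridge University Press, 2016).

[13] B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables* (Addison-Wesley, 1954); W. Whitt, *Stochastic-Process Limits* (Springer, 2002).

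[14] R. V. Chacon and D. S. Ornstein, Illinois J. Math. **4**, 153 (1960); D. Revuz, *Markov Chains*, 2nd ed. (North-Holland, 1984).
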